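# Determining the Minimal Arity of Piecewise-Linear Functions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimal arity of a continuous piecewise-linear function $F\colon\mathbb{R}^n\to\mathbb{R}$ is the least $k$ for which $F$ is a linear combination of maxima of at most $k$ affine-linear functions. Koutschan, Ponomarchuk and Schicho characterized it by a condition on all flags of affine subspaces. We show that for a function with $m$ convex cells it suffices to test $m$ flags, each at a single point. These flags can be found from the vertices and rays of the cells in deterministic time $L^{O(\log m)}$, where $L$ is the input length and the exponent does not depend on the dimension. If only the affine-linear functions are given, then the problem is coNP-complete, already for a single maximum.

**Index Terms**

Continuous piecewise-linear functions, arity, flags, polyhedral cones, computational complexity.

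## I. Introduction

By a theorem of Wang and Sun [1], every continuous piecewise-linear (CPWL) function $F\colon\mathbb{R}^n\to\mathbb{R}$ has the form

$$F=\sum_{i=1}^{s} e_i\max(F_{i,1},\dots,F_{i,k_i}), \tag{1}$$

with real coefficients $e_i$, affine-linear *arguments* $F_{i,j}$, and $k_i\le n+1$. We write $\operatorname{ar}(F)$ for the *minimal arity* of $F$, the least possible value of $\max_i k_i$. In [2], [3], it was shown that the value $n+1$ is attained. So the hierarchy of arities is infinite, unlike the hierarchy of depths of ReLU networks, which collapses at two hidden layers [4], [5].

In [6], Koutschan, Ponomarchuk and Schicho attach to each flag of affine subspaces a *delta function*, which is an iterated jump of $\nabla F$. They prove that $\operatorname{ar}(F)\le k$ exactly when the delta functions of all flags of length $k-1$ are constant. The algorithm in the revised version of [6] lists every flag whose delta function is non-zero. There can be more than $n!$ such flags for a function with a very short description, see Example I.1. One is therefore led to ask whether the criterion can be restricted to a few flags that can be found without going through the others.

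Theorem III.3 shows that it can. Suppose that $\nabla F$ is a combination of the indicator functions of $m$ convex polyhedra, possibly overlapping, each given by inequalities and by generators. Every CPWL function can be presented in this way. We construct at most $m$ flags, with one point on each, whose delta values determine $\operatorname{ar}(F)$. The same list serves all functions on these polyhedra. The mere existence of such a list follows from [6] by linear algebra. The new point is that it can be constructed in time $L^{O(\log m)}$, where $L$ is the bit length of the input, while enumerating the flags takes time $L^{O(n)}$. To our knowledge, no bound subexponential in the dimension was known. For a representation (1) in which each maximum has affinely independent gradients, the time is $L^{O(\log s)}$, which is polynomial for a fixed number of maxima. Theorem IV.1 shows that the generators cannot be left out of the input unless the Exponential Time Hypothesis fails.

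Several ingredients come from earlier work. Functionals attached to flags were studied for hyperplane arrangements in [7]. Lemmas II.6 and II.8 are conic variants of results on algebraic vertices in [8], and the second uses the cone flipping of Lawrence and Varchenko, see [9]. Finding a term of logarithmic width, and branching according to frequency, are ideas from the dualization algorithm in [10]. The reduction in Section IV was suggested by the hardness of vertex enumeration [11], and lower bounds of the same type for other problems on ReLU networks appear in [12]. The new geometric steps are Lemmas II.5 and II.10.

Section II recalls delta functions and shows where a longest flag with non-zero delta function must be sought. Section III contains the main theorem, and Section IV the lower bound.

**Example I.1.** Let $n$ be even, put $x_0:=0$, and consider

$$F:=\max(0,x_1,\dots,x_n)+\max(0,-x_1,\dots,-x_n).$$

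The case $n=2$ is the guiding example of [6]. By inclusion-exclusion,

$$F=\sum_{\emptyset\neq S\subsetneq\{0,\dots,n\}}(-1)^{|S|}\max_{j\in S}x_j .$$

Take a set $S$ with $n$ elements, equate two of its variables, and then equate the others with them one by one. The resulting flag has length $n-1$, and only the summand of $S$ contributes to its delta function, which is non-zero. So $\operatorname{ar}(F)=n$, and there are at least $(n+1)!/2$ flags with non-zero delta function. Corollary III.4 finds $\operatorname{ar}(F)$ from the first formula in time polynomial in $n$.

## II. Piecewise-constant functions

All polyhedra in this paper are closed and convex. Cones are polyhedral with apex $0$, and a cone is *pointed* if it contains no line. A *flat* is a non-empty affine subspace. For standard facts on polyhedra and linear programming, see [13].

**Definition II.1.** A *double description* of a polyhedron $P$ consists of finite sets $A$, $V$, $R$ of affine-linear functions, points and vectors such that

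$$P=\{x\mid \ell(x)\ge0\text{ for all }\ell\in A\}=\operatorname{conv}(V)+\operatorname{cone}(R).$$

Its *size* is $|A|+|V|+|R|$. The elements of $V$ and $R$ are the *generators*. A flat $X$ is a *face flat* of $P$ if it is the affine hull of a face of $P$. This face is then $P\cap X$.

We say that a vector in $R$ *lies in* a flat if it is parallel to it, and that $\ell$ *vanishes* on this vector if the linear part of $\ell$ does. The usual description of faces gives the following test:

$(\ast)$ A flat $X$ is a face flat of $P$ if and only if $X$ is spanned by the generators lying in it and is the common zero set of the functions $\ell\in A$ vanishing on it.

**Definition II.2.** A *piecewise-constant* (PC) function on a flat $\Gamma$ is a finite sum

$$f=\sum_{i=1}^m c_i\mathbf 1_{P_i}, \tag{2}$$

where the $P_i$ are full-dimensional polyhedra in $\Gamma$ and the $c_i$ are numbers or vectors. Functions that agree outside finitely many hyperplanes are identified. The *support* $\operatorname{supp}(f)$ is the closure of the union of the open regions on which $f$ is non-zero. We call $f$ *conic* if the $P_i$ can be chosen to be cones.

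A *flag* $\mathcal H$ of length $k$ is a chain $\Gamma=H_0\supset H_1\supset\dots\supset H_k$ in which $H_j$ is a hyperplane of $H_{j-1}$ with a chosen positive side. The *jump* $\Delta_f(H_1)$ is the PC function on $H_1$ given by the limit of $f$ from the positive side minus the limit from the negative side. Taking jumps along $H_1,\dots,H_k$ in turn gives the *delta function* $\Delta_f(\mathcal H)$ on $H_k$. For $k=0$ it is $f$.

A PC function with no jumps inside an open convex set is constant on that set. The jump of $\mathbf 1_P$ along $H$ is $\pm\mathbf 1_{P\cap H}$ if $H$ is the affine hull of a facet of $P$, and is zero otherwise. By induction, the function (2) satisfies

$$\Delta_f(\mathcal H)=\sum_{i=1}^m c_i\,\sigma_{P_i}(\mathcal H)\,\mathbf 1_{P_i\cap H_k}. \tag{3}$$

Here $\sigma_P(\mathcal H)=0$ unless every $H_j$ is a face flat of $P$. In that case $\sigma_P(\mathcal H)=\eta_1\cdots\eta_k$, where $\eta_j=\pm1$ is the side of $H_j$ on which $P\cap H_{j-1}$ lies.

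We use the main theorem of [6], which is Theorem III.3 there and Theorem III.5 in the revised version.

**Theorem II.3** ([6]). *A CPWL function $F$ satisfies $\operatorname{ar}(F)\le k$ if and only if $\Delta_{\nabla F}(\mathcal H)$ is constant for every flag $\mathcal H$ of length $k-1$. Equivalently, $\Delta_{\nabla F}(\mathcal H)=0$ for every flag of length at least $k$.*

The delta function of a longest flag with $\Delta_f(\mathcal H)\ne0$ has no jumps, so it is a non-zero constant. We first locate the last member of such a flag. Fix full-dimensional polyhedra $P_1,\dots,P_m\subseteq\mathbb{R}^n$, $m\ge2$, with double descriptions $(A_i,V_i,R_i)$ of total size $N$. Note that $N\ge m(n+1)$.

**Definition II.4.** Let $j\in\{1,\dots,m\}$, and let $T$ be a set of at most $1+\log_2m$ generators, taken from any of the polyhedra, at least one of which is a point. The common zero set of all $\ell\in A_j$ that vanish on $T$ is called a *candidate*.

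There are at most $mN^{1+\log_2m}$ candidates.

**Lemma II.5.** *Let $f$ be as in Eq. (2). If $\Delta_f(\mathcal H)$ is a non-zero constant, then the last member $X$ of $\mathcal H$ is a candidate.*

*Proof.* Let $I$ be the set of indices $i$ for which $X$ is a face flat of $P_i$. By Eq. (3), the polyhedra $P_i$ with $i\in I$ cover a dense subset of $X$. They are closed, so they cover $X$.

Let $d:=\dim X$. By $(\ast)$, the flat $X$ is spanned by generators $p,t_1,\dots,t_d$, where $p$ is a point. Put $u_a:=t_a-p$ if $t_a$ is a point, and $u_a:=t_a$ otherwise. For $\varepsilon\in\{\pm1\}^d$ and $\delta>0$, let

$$x_\varepsilon:=p+\sum_{a=1}^d\varepsilon_a\delta^au_a\in X.$$

If $\ell\in\bigcup_iA_i$ does not vanish identically on $X$, then $\ell(x_\varepsilon)$ is a non-zero polynomial in $\delta$. The lowest exponent in this polynomial does not depend on $\varepsilon$, and we call it the *level* of $\ell$. Fix $\delta$ so small that each of these polynomials has the sign of its lowest term. If $\ell$ has level $a\ge1$, then the inequality $\ell(x_\varepsilon)\ge0$ determines $\varepsilon_a$.

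Some $P_j$ with $j\in I$ contains $x_\varepsilon$ for at least $2^d/m$ sign vectors $\varepsilon$. Let $\Lambda$ be the set of positive levels of functions in $A_j$. These sign vectors agree in all positions from $\Lambda$. Hence $2^{d-|\Lambda|}\ge2^d/m$, that is, $|\Lambda|\le\log_2m$.

Put $T:=\{p\}\cup\{t_a\mid a\in\Lambda\}$. A function of level $0$ does not vanish on $p$, and a function of level $a\ge1$ does not vanish on $t_a$. So a function in $A_j$ vanishes on $T$ if and only if it vanishes on $X$. Since $j\in I$, the common zero set of these functions is $X$. □

It remains to find the other members of the flag. This is a question about cones in a vector space $W$. A flag in $W$ is *complete* if it ends in $\{0\}$.

**Lemma II.6.** *Let $g$ be a non-zero conic PC function on $W$ whose support lies in a pointed cone. Then $\Delta_g(\Phi)\neq0$ for some complete flag $\Phi$.*

*Proof.* We use induction on $\dim W$, the case $W=\{0\}$ being trivial. If $\dim W\ge1$, then $g$ is not constant, so it has a non-zero jump along some hyperplane $H$. By Eq. (3), the hyperplane $H$ is linear and $\Delta_g(H)$ is conic. Its support lies in $\operatorname{supp}(g)\cap H$, so the induction hypothesis applies. □

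**Definition II.7.** A *flag function* on $W$ is a function $\varphi=\sum_ic_i\sigma_{C_i}$ on the set of complete flags, where the $c_i$ are real and the $C_i$ are pointed full-dimensional cones. A subspace *occurs* in $\varphi$ if it is a member of a complete flag $\Phi$ with $\varphi(\Phi)\neq0$. The space $W$ counts as a member of every flag.

A complete flag $\Phi$ through a subspace $Y$ amounts to a complete flag $\Phi'$ of $W/Y$ and a complete flag $\Phi''$ of $Y$. If $Y$ is not a face flat of the pointed cone $C$, then $\sigma_C(\Phi)=0$. Otherwise $C\cap Y$ and the image $C/Y$ of $C$ are pointed and full-dimensional in $Y$ and $W/Y$, respectively, and

$$\sigma_C(\Phi)=\sigma_{C/Y}(\Phi')\,\sigma_{C\cap Y}(\Phi''). \tag{4}$$

Thus, fixing one of the two parts turns $\varphi$ into a flag function of the other part.

**Lemma II.8.** *Let $\varphi\neq0$ be a flag function on $W\neq\{0\}$. Let $\lambda$ be a linear form that vanishes on no line occurring in $\varphi$, and let $K$ be the cone generated by the halves of these lines on which $\lambda$ is positive.*

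*(a) There is a non-zero conic PC function $g$ with $\operatorname{supp}(g)\subseteq K$ that jumps only along hyperplanes occurring in $\varphi$.*

*(b) Every proper subspace occurring in $\varphi$ is an intersection of hyperplanes occurring in $\varphi$.*

*Proof.* (a) By triangulating the cones and using Eq. (3), we write $\varphi$ in terms of simplicial cones. After a small perturbation of $\lambda$, which does not change $K$, the form $\lambda$ vanishes on none of their generators.

A complete flag of face flats of a simplicial cone drops one generator in each step, and $\eta_j$ is the side of the generator dropped in step $j$. So replacing one generator by its negative replaces $\sigma_C$ by $-\sigma_C$. We can therefore write $\varphi=\sum_ic_i'\sigma_{D_i}$, where $\lambda$ is positive on all generators of the cones $D_i$. Put $g:=\sum_ic_i'\mathbf 1_{D_i}$. Then $\Delta_g(\Phi)=\varphi(\Phi)$ for all complete flags, so $g\ne0$. The convex hull $K'$ of $\operatorname{supp}(g)$ is a pointed polyhedral cone.

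If $\Delta_g(H)\ne0$, then Lemma II.6 applied to $\Delta_g(H)$ shows that $H$ occurs in $\varphi$.

Let $w$ span an extreme ray of $K'$. Then $w\in\operatorname{supp}(g)$. Replace each $D_i$ that contains $w$ by its tangent cone at $w$, and discard the others. This shows that, near $w$, the function $g$ is the pull-back of a non-zero conic PC function $\bar g$ on $W/\mathbb{R}w$. The support of $\bar g$ lies in the pointed cone $K'/\mathbb{R}w$. Lemma II.6 gives a complete flag for $\bar g$, and its preimage is a flag in $W$ that ends in $\mathbb{R}w$. The delta function of $g$ along this flag is non-zero at $w$. It is zero at $-w$, because $-w\notin K'$. Appending $\{0\}$, we see that $\mathbb{R}w$ occurs in $\varphi$. Since $\lambda(w)>0$, we get $w\in K$. Hence $K'\subseteq K$.

(b) Suppose that all hyperplanes occurring in $\varphi$ have a line in common. The function $g$ is constant on each region of their arrangement, so its support contains a line. This is impossible, as $K$ is pointed. So these hyperplanes intersect in $\{0\}$.

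Now let $Z\ne W$ occur in $\varphi$. Fixing a suitable complete flag of $Z$ gives a non-zero flag function on $W/Z$. Its occurring hyperplanes intersect in $\{0\}$, and their preimages occur in $\varphi$. □

**Definition II.9.** Given pointed full-dimensional cones $C_1,\dots,C_m$ in $W$, a line or hyperplane is *frequent* if it is a face flat of more than $5m/6$ of them.

Any six frequent subspaces are face flats of one and the same $C_i$, because each of them fails to be a face flat for fewer than $m/6$ cones. The point of the next lemma is that its condition on the line does not involve the coefficients $c_i$.

**Lemma II.10.** *Let $\dim W\ge2$ and $\varphi=\sum_{i=1}^mc_i\sigma_{C_i}\ne0$. Assume that all lines and hyperplanes occurring in $\varphi$ are frequent. Then a frequent line occurs in $\varphi$ if and only if it is an intersection of frequent hyperplanes.*

*Proof.* The implication ($\Rightarrow$) follows from Lemma II.8(b).

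For ($\Leftarrow$), let $\mathbb{R}v$ be a frequent line that is an intersection of frequent hyperplanes. Let $Y$ be minimal among the subspaces that occur in $\varphi$ and contain $v$. We assume that $\dim Y\ge2$ and derive a contradiction.

*Step 1: Choice of forms and vectors.* Fixing a suitable complete flag of $W/Y$ gives a non-zero flag function $\psi$ on $Y$. Every subspace occurring in $\psi$ occurs in $\varphi$.

Let $\mathcal Z$ be the set of hyperplanes of $Y$ that occur in $\psi$. By the minimality of $Y$, no $Z\in\mathcal Z$ contains $v$. By Lemma II.8(b) for $\varphi$, some frequent hyperplane of $W$ contains $Z$ but not $v$. Write it as $\ker a_Z$ with $a_Z(v)=1$. Then $Y\cap\ker a_Z=Z$.

By Lemma II.8(b) for $\psi$, the members of $\mathcal Z$ intersect in $\{0\}$. So on each line occurring in $\psi$ we can choose a vector $w$, together with $Z(w)\in\mathcal Z$, such that $a_{Z(w)}(w)>0$.

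Finally, $Y\neq\mathbb{R}v$, so the hypothesis on $v$ gives a frequent hyperplane $\ker b$ that contains $v$ but not $Y$.

*Step 2: Signs.* Take at most six of the frequent subspaces from Step 1, including $\mathbb{R}v$. They are face flats of some $C_i$. Let $C$ be the one of the cones $\pm C_i$ that contains $v$. A linear form whose kernel is a face flat of $C$ does not change sign on $C$. Hence $a_Z\ge0$ on $C$ whenever $\ker a_Z$ has been taken. If both $\mathbb{R}w$ and $\ker a_{Z(w)}$ have been taken, then one of $\pm w$ lies in $C$, and it must be $w$.

Taking $\mathbb{R}v$, $\mathbb{R}w$, $\ker a_{Z(w)}$, $\ker a_Z$ gives

$$a_Z(w)\ge0\quad\text{for all }Z\in\mathcal Z\text{ and all chosen }w.$$

Taking $\mathbb{R}v$, $\mathbb{R}w$, $\mathbb{R}w'$, $\ker a_{Z(w)}$, $\ker a_{Z(w')}$, $\ker b$ gives $b(w)b(w')\ge0$ for all chosen $w,w'$. After replacing $b$ by $-b$ if necessary, we have $b(w)\ge0$ for all chosen $w$.

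*Step 3: Contradiction.* The form $\lambda:=\sum_{Z\in\mathcal Z}a_Z$ is positive on every chosen $w$. Let

$$Q:=\{y\in Y\mid a_Z(y)\ge0\text{ for all }Z\in\mathcal Z\}.$$

Lemma II.8(a) for $\psi$ gives a PC function $g\ne0$ on $Y$ that is supported in $Q\cap\{b\ge0\}$ and jumps only along members of $\mathcal Z$. These do not meet the interior of $Q$, so $g$ is constant there. But $v$ is an interior point of $Q$, and $b(v)=0$ while $b|_Y\ne0$. Thus $b<0$ on a non-empty open subset of $Q$, and the constant is zero. Hence $g=0$, a contradiction. □

**Lemma II.11.** *Let $C_1,\dots,C_m$ be pointed full-dimensional cones in a $d$-dimensional space $W$, with at most $N$ facets and extreme rays in total. The recursion below yields a set $\mathcal T$ of complete flags such that no non-zero flag function $\sum_ic_i\sigma_{C_i}$ vanishes on all of $\mathcal T$. The size of $\mathcal T$, and the number of calls on each level of the recursion, are at most $(1+dN)^{\log_{6/5}m}$.*

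*Proof.* We proceed by induction on $d$.

*Base:* For $d\le1$ there is only one complete flag up to orientation, and we take it.

*Step:* Let $d\ge2$. Select every line and every hyperplane that is a face flat of some $C_i$ but is not frequent. If there are frequent lines that are intersections of frequent hyperplanes, also select exactly one of them.

For each selected subspace $Y$, keep the cones that have $Y$ as a face flat. If $Y$ is selected as a hyperplane, recurse on the cones $C_i\cap Y$ in $Y$. If it is selected as a line, recurse on the cones $C_i/Y$ in $W/Y$. In each call, frequency refers to the cones of that call. Every returned flag extends to a complete flag of $W$ through $Y$, uniquely up to orientation. Let $\mathcal T$ consist of these extensions.

Let $\varphi=\sum_ic_i\sigma_{C_i}\neq0$. We claim that a selected subspace occurs in $\varphi$. This is clear if some non-frequent line or hyperplane occurs. Otherwise Lemma II.10 applies. Since some line occurs, its implication ($\Rightarrow$) shows that a frequent line has been selected, and ($\Leftarrow$) shows that the selected line occurs. This proves the claim. By Eq. (4), the function $\varphi$ induces a non-zero flag function on the cones of the corresponding call. By induction, $\varphi$ does not vanish on all of $\mathcal T$.

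Passing to a non-frequent subspace multiplies the number of cones by at most $5/6$. So a path in the recursion tree has at most $\log_{6/5}m$ such steps. The numbers of facets and extreme rays never increase, so there are at most $dN$ choices for the position and the subspace of each such step. All other steps are forced. This gives the stated bound. □

## III. Minimal arity

We keep the polyhedra $P_1,\dots,P_m$ and their double descriptions of total size $N$. Statements on running time refer to rational data of bit length $L$. All other statements hold for real data.

A point $x$ of a flat $X$ is *generic* if every $\ell\in\bigcup_iA_i$ with $\ell(x)=0$ vanishes on $X$. A *marked flag* is a pair $(\mathcal H,x)$ in which $x$ is a generic point of the last member of $\mathcal H$. All summands in Eq. (3) are constant near such a point. So for $f$ as in Eq. (2) we have a well-defined value

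$$\Delta_f(\mathcal H)(x)=\sum_{i=1}^m\mu_i(\mathcal H,x)\,c_i,\qquad \mu_i(\mathcal H,x):=\sigma_{P_i}(\mathcal H)\,\mathbf 1_{P_i}(x)\in\{0,\pm1\}. \tag{5}$$

If this value is non-zero, then $\Delta_f(\mathcal H)\ne0$.

**Lemma III.1.** *For every candidate $X$, one can construct a generic point $x\in X$ and a set $\mathcal T_X$ of at most $N^{8\log_2m}$ flags ending in $X$ with the following property. If $f$ is as in Eq. (2) and $\Delta_f(\mathcal H)(x)\ne0$ for some flag $\mathcal H$ ending in $X$, then the same holds for some flag in $\mathcal T_X$. The construction takes time $L^{O(\log m)}$.*

*Proof.* Let $p\in X$ and let $u_1,\dots,u_d$ be a basis of the direction space $\vec X$. Each $\ell$ that does not vanish on $X$ has at most $n$ zeros on the curve $t\mapsto p+\sum_at^au_a$. So some $t\in\{1,\dots,nN+1\}$ gives a generic point $x$.

Let $I$ be the set of indices $i$ such that $X$ is a face flat of $P_i$ and $x\in P_i$. If $I=\emptyset$, take $\mathcal T_X=\emptyset$. For $i\in I$, the inequalities of $P_i$ that are tight at $x$ are those that vanish on $X$. They define a full-dimensional cone $C_i$ in $W:=\mathbb{R}^n/\vec X$, which is pointed by $(\ast)$. It is generated by the images of $V_i-x$ and $R_i$. Thus these cones have at most $N$ facets and extreme rays in total.

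Flags $\mathcal H$ ending in $X$ correspond to complete flags $\Phi$ of $W$, and Eq. (5) becomes

$$\Delta_f(\mathcal H)(x)=\sum_{i\in I}c_i\,\sigma_{C_i}(\Phi).$$

Each coordinate of the right side is a flag function. So the set from Lemma II.11 has the required property. Its size is as claimed, because $1+nN\le N^2$ and $\log_{6/5}m\le4\log_2m$.

It remains to see that each call of the recursion takes polynomial time. A call is described by a subset of $I$ and two flats $Z\subseteq Y$ containing $X$, which are face flats of the polyhedra in this subset. Its vector space is $\vec Y/\vec Z$. The facets of its cones correspond to the face flats of dimension $\dim Y-1$ between $Z$ and $Y$, and each of these has the form $Y\cap\{\ell=0\}$ with $\ell\in A_i$. The extreme rays correspond to the face flats of dimension $\dim Z+1$ between $Z$ and $Y$, and each of these is spanned by $Z$ and one generator. All of them are found by $(\ast)$ and Gaussian elimination. To test a frequent line, we intersect the frequent hyperplanes containing it. Every flat we store is the zero set of a subset of some $A_i$, so bit lengths do not grow along the recursion. □

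The factor $\log m$ in the exponent of the number of candidates cannot be avoided, even for gradients of continuous functions.

**Example III.2.** Let $t\ge1$, $b:=2^t+1$ and $n:=bt$. Split $\{1,\dots,n\}$ into $t$ blocks $B$ of size $b$, and expand

$$\beta(y):=\prod_B\Big(\prod_{j\in B}y_j+\prod_{j\in B}(1-y_j)\Big)=\sum_S\beta_S\prod_{j\in S}y_j .$$

Since $b$ is odd, the largest sets with $\beta_S\ne0$ are the $b^t$ sets that omit one element of each block. Substitute $y_j=1$ if $x_j>\tau$ and $y_j=0$ otherwise, and integrate $\beta(y)-1$ over $\tau\in\mathbb{R}$. The two expressions for $\beta$ give

$$F(x):=\sum_{S\ne\emptyset}\beta_S\min_{j\in S}x_j=\min_jx_j-\max_jx_j+\sum_U\max\Big(0,\ \min_{j\in U}x_j-\max_{j\notin U}x_j\Big),$$

where $U$ runs over the non-empty proper unions of blocks.

By the right side, $\nabla F$ is a combination of the indicator functions of at most $2^tn^2$ cones, each defined by $n-1$ independent inequalities. Hence $m$ and $N$ are $2^{O(t)}$. By the left side, each of the largest sets $S$ gives a flag whose delta function is a non-zero constant, as in Example I.1. This flag ends in the flat on which the $x_j$ with $j\in S$ coincide. The number of these flats is $b^t>2^{t^2}$, which is $N^{\Omega(\log m)}$.

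We can now state the main theorem.

**Theorem III.3.** *Let $P_1,\dots,P_m\subseteq\mathbb{R}^n$, $m\ge2$, be full-dimensional polyhedra given by double descriptions. There is a list $\mathcal L$ of at most $m$ marked flags with the following properties.*

*(a) For every non-zero PC function $f=\sum_ic_i\mathbf 1_{P_i}$, the greatest length of a flag with non-zero delta function equals the greatest length of a marked flag $(\mathcal H,x)\in\mathcal L$ with $\Delta_f(\mathcal H)(x)\ne0$.*

*(b) A CPWL function $F$ with $\nabla F=\sum_ic_i\mathbf 1_{P_i}$ is a linear combination of maxima of at most $k$ arguments if and only if $\Delta_{\nabla F}(\mathcal H)(x)=0$ for all $(\mathcal H,x)\in\mathcal L$ of length at least $k$.*

*(c) For rational input of bit length $L$, the list $\mathcal L$ and the vectors $\mu(\mathcal H,x)$ of its members can be computed deterministically in time $L^{O(\log m)}$. The constant in the exponent is absolute.*

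*Proof.* We build a long list first and then shorten it.

*Step 1:* Let $\mathcal L_0$ consist of the marked flags that Lemma III.1 provides for all candidates. Then

$$|\mathcal L_0|\le mN^{1+\log_2m}\cdot N^{8\log_2m}\le N^{2+9\log_2m}.$$

Let $f\neq0$, and let $\mathcal H$ be a flag of greatest length $h$ with $\Delta_f(\mathcal H)\ne0$. Then $\Delta_f(\mathcal H)$ is a non-zero constant. By Lemma II.5, the last member $X$ of $\mathcal H$ is a candidate. Being constant, $\Delta_f(\mathcal H)$ is non-zero at the generic point chosen for $X$. By Lemma III.1, the list $\mathcal L_0$ contains a marked flag of length $h$ with a non-zero value.

*Step 2:* Go through $\mathcal L_0$ in order of non-increasing length. Keep a marked flag if its vector $\mu(\mathcal H,x)\in\mathbb{R}^m$ is not in the span of the vectors kept before. The resulting list $\mathcal L$ has at most $m$ members and does not depend on $f$.

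The vector of the marked flag from Step 1 is a linear combination of vectors of members of $\mathcal L$ of length at least $h$. By Eq. (5), one of these members has a non-zero value. No marked flag of length greater than $h$ has a non-zero value. This proves (a). Statement (b) follows from (a) and Theorem II.3, the case $\nabla F=0$ being trivial.

For (c), each candidate is computed by Gaussian elimination and then processed by Lemma III.1. Each entry $\mu_i(\mathcal H,x)$ is computed in polynomial time: we apply $(\ast)$ to the members of $\mathcal H$, and read $\eta_j$ from a generator of $P_i$ that lies in $H_{j-1}$ but not in $H_j$. Step 2 takes polynomial time for each member of $\mathcal L_0$. □

For the following two ways of presenting a function, the double descriptions need not be supplied.

**Corollary III.4.** *For rational input of bit length $L$, the number $\operatorname{ar}(F)$ can be computed*

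*(a) in time $L^{O(\log q)}$, if $F$ is given by its affine-linear functions on $q\ge2$ full-dimensional polyhedra that cover $\mathbb{R}^n$, have disjoint interiors, and are specified by generators;*

*(b) in time $L^{O(\log s)}$, if $F$ is given as in Eq. (1) with $s\ge2$, and the arguments of each maximum have affinely independent gradients.*

*Proof.* (a) Every facet of a cell $P_i$ is covered by the other cells. Since the interiors are disjoint, the facet hyperplanes of $P_i$ are exactly the affine hulls of those intersections $P_i\cap P_j$ that have dimension $n-1$. They are found by linear programming. Now apply Theorem III.3.

(b) We may assume that $n\ge2$. The gradient of the $i$-th maximum jumps only along the hyperplanes $H=\{F_{i,a}=F_{i,b}\}$. By affine independence, different pairs $\{a,b\}$ give different hyperplanes. The jump along $H$ is $\pm(\nabla F_{i,a}-\nabla F_{i,b})$ times the indicator function of

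$$\{x\in H\mid F_{i,a}(x)\ge F_{i,c}(x)\text{ for all }c\neq a,b\}.$$

These inequalities have independent linear parts on $H$, so linear algebra gives a double description of size $O(n)$.

Thus $\nabla F$ jumps along at most $s\binom{n+1}2$ hyperplanes, and each jump is a combination of at most $s$ indicator functions. We apply Theorem III.3(a) and (c) inside each of these hyperplanes, repeating a polyhedron if there is only one. If all jumps vanish, then $\operatorname{ar}(F)=1$. Otherwise, by Theorem II.3, $\operatorname{ar}(F)$ is $2$ plus the greatest length found. □

The algorithm returns $\operatorname{ar}(F)$ and a marked flag that certifies the lower bound. It does not write down a representation of that arity. Whether its running time can be made polynomial remains open.

## IV. Functions given by their arguments

Let $F=\max(g_1,\dots,g_p)$. The cells of $F$ have short descriptions by inequalities, but they may have exponentially many generators. Enumerating the flags of their faces computes $\operatorname{ar}(F)$ in time $L^{O(n)}$. We show that here the dimension has to stay in the exponent.

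We use two facts on deciding whether a graph with $\nu$ vertices has a clique of size $r$. This problem is NP-complete, and under the Exponential Time Hypothesis (ETH) it cannot be solved in time $h(r)\,\nu^{o(r)}$ for any computable function $h$, see [14].

**Theorem IV.1.** *Given linear forms $g_1,\dots,g_p$ on $\mathbb{R}^n$ with integer coefficients, it is coNP-complete to decide whether $\operatorname{ar}(\max(g_1,\dots,g_p))\le n$. Under ETH, this cannot be decided in time $h(n)\,L^{o(n)}$ for any computable function $h$.*

*Proof.* By Theorem II.3, a negative answer is certified by a flag of length $n$ with non-zero delta function. By Eq. (3), its members are cut out by equations $g_a=g_b$, and its delta function can be evaluated by linear programming. So the problem is in coNP.

For hardness, take a graph on $\{1,\dots,\nu\}$ and a number $2\le r\le\nu$. We may assume that $r$ is even: otherwise we add a vertex adjacent to all others and increase $r$ by one. We use the $n:=3r$ coordinates $\tau$, $z_1,\dots,z_r$, $w_1,\dots,w_r$, $u_1,\dots,u_{r-1}$, and put $u_r:=-u_1-\dots-u_{r-1}$. For $1\le j\le r$ and $1\le a\le\nu$, let

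$$d_{j,a}:=w_j-2az_j+a^2\tau,\qquad \delta_j:=\min_ad_{j,a}.$$

Let $\rho$ be the maximum of all the linear forms

$$0,\qquad-d_{j,a},\qquad\pm z_j-\nu^2\tau,\qquad\pm w_j-\nu^2\tau,\qquad\tau-d_{j,a}-d_{l,b}.$$

In the last family, $j\ne l$ and $\{a,b\}$ is not an edge, which includes the case $a=b$. Define

$$M_0:=(r+1)\rho-\tau,\qquad M_j:=u_j-r\delta_j,\qquad E:=\max\Big(M_0,\min_{1\le j\le r}M_j\Big)-M_0 .$$

Each of $M_0,\dots,M_r$ is a maximum of linear forms, and $E\ge0$.

*Step 1: If there is no clique of size $r$, then $E=0$. Otherwise $\operatorname{ar}(E)=n+1$.*

At a point with $E>0$ we have $M_j>M_0$ for all $j\ge1$. Averaging over $j$ gives

$$\sum_{j=1}^r(\delta_j+\rho)<\tau-\rho .$$

All summands are non-negative, so $0\le\rho<\tau$, and $\tau-\delta_j-\delta_l>\rho$ for $j\neq l$. Choose $a_j$ with $\delta_j=d_{j,a_j}$. By the definition of $\rho$, the vertices $a_1,\dots,a_r$ form a clique. Moreover, the point satisfies

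$$|z_j|,\,|w_j|\le(\nu^2+1)\tau,\qquad u_j\ge-\tau\qquad(1\le j\le r), \tag{6}$$

where the last inequality follows from $u_j>M_0+r\delta_j\ge\rho-\tau$. The inequalities (6) define a pointed cone.

Conversely, let $a_1,\dots,a_r$ be a clique. At the point $\tau=1$, $z_j=a_j$, $w_j=a_j^2$, $u_j=0$, we have $d_{j,a}=(a-a_j)^2$. Hence $\rho=\delta_j=0$ and $E=1$. As $E$ is positively homogeneous, $\nabla E$ is then a non-zero conic PC function supported in the cone (6). Lemma II.6 and Theorem II.3 give $\operatorname{ar}(E)=n+1$.

*Step 2: Replacing $E$ by a convex function.* We write $\equiv$ for equality modulo the vector space of functions of minimal arity at most $n$. For $J\subseteq\{1,\dots,r\}$, let $G_J$ be the maximum of $M_0$ and the $M_j$ with $j\in J$. By inclusion-exclusion,

$$-E=\sum_J(-1)^{|J|}G_J .$$

If $J$ omits two indices $j$ and $l$, then $G_J$ does not change when $u_j$ is increased and $u_l$ is decreased by the same amount. So $G_J$ is a function of $n-1$ linear coordinates, and $G_J\equiv0$ by [1]. Write $G$ for the function of the full set, and $G^{(j)}$ for that of the set omitting only $j$. Since $r$ is even,

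$$-E\equiv G-\sum_{j=1}^rG^{(j)} .$$

If $\nabla G^{(j)}=\sum_ic_i\mathbf 1_{C_i}$ with cones $C_i$, then $G^{(j)}(-x)$ has the gradient $-\sum_ic_i\mathbf 1_{-C_i}$. On flags of length $n$ we have $\sigma_{-C}=(-1)^n\sigma_C=\sigma_C$, because $n$ is even. By Eq. (3) and Theorem II.3, $G^{(j)}(x)+G^{(j)}(-x)\equiv0$. Therefore

$$F(x):=G(x)+\sum_{j=1}^rG^{(j)}(-x)\equiv-E(x).$$

By Step 1, $\operatorname{ar}(F)\le n$ holds exactly when the graph has no clique of size $r$.

*Step 3: Writing $F$ as a single maximum.* Let $B_j$ be the set of arguments of $M_j$, and let $B$ be the disjoint union of $B_0,\dots,B_r$. Then $|B|=O(r^2\nu^2)$. We claim that $\sum_jG^{(j)}$ is the maximum of the forms

$$r\alpha\quad(\alpha\in B_0),\qquad(r-1)\alpha+\gamma\quad(1\le i\le r,\ \alpha\in B_i,\ \gamma\in B\setminus B_i).$$

Each of them is a sum of one argument from every $G^{(j)}$, so it is at most $\sum_jG^{(j)}$. At a given point, let $\alpha$ be a largest member of $B$. If $\alpha\in B_0$, then $r\alpha$ attains the value of the sum. If $\alpha\in B_i$ with $i\ge1$, then $(r-1)\alpha+\gamma$ attains it, where $\gamma$ is a largest member of $B\setminus B_i$. This proves the claim.

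It follows that $F$ is the maximum of at most $|B|^3$ explicit linear forms, whose integer coefficients are bounded by a polynomial in $\nu$. So the reduction takes polynomial time. Since $n=3r$, both assertions follow. □
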